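# Supremal tolerances at almost all efficient vertices of Gaussian multiobjective linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The supremal tolerance of an efficient solution measures how far all objective coefficients may vary at once before efficiency is lost. It is NP-hard to compute, and it need not be attained. We study the additive tolerance in multiobjective linear programs with independent standard Gaussian data, $n$ variables and $s$ objectives, where $s\to\infty$ and $s\le(1-\eta)n$ for a fixed $\eta>0$. At a typical efficient vertex, a randomized algorithm that solves $O(\log\log s)$ linear programs returns the exact supremal tolerance with probability tending to one. The tolerance, multiplied by $\frac2\pi(n-s)\sqrt n$, is asymptotically standard exponential. It is attained with probability $\exp(-s^2/n)+o(1)$. In the worst case, deciding whether the additive tolerance of a non-degenerate vertex is attained is $\mathrm P^{\mathrm{NP}}$-complete.

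**Keywords:** *Multiobjective linear programming, tolerance analysis, average-case analysis, random polytopes.*

## 1 Introduction

Tolerance analysis, introduced by Wendell [18], treats simultaneous and independent errors in the data of a linear program. For multiobjective programs, Hladík [7] computed admissible tolerances that need not be optimal, and Sitarz [15] gave an upper bound. Tests for necessary efficiency based on tolerances appear in [6]. Testing necessary efficiency is co-NP-hard even at non-degenerate vertices [8].

Hladík and Sitarz [9] determined the supremal tolerance by solving up to $2^n$ fractional programs. They also proved NP-hardness, derived an upper bound from the edges at the vertex, and asked when the supremum is attained.

These results do not say whether the difficulty is common, or how large the tolerance usually is. We answer both questions, and the question of attainment, for additive tolerances in the Gaussian model with $s\to\infty$ and $s\le(1-\eta)n$ (Theorem 1). With probability tending to one, $O(\log\log s)$ linear programs give the exact value. The value is of order $n^{-3/2}$ and has an explicit limit law. The maximal tolerance almost always exists if $s\ll\sqrt n$, and almost never if $s\gg\sqrt n$. For arbitrary rational data we show that neither attainment nor its failure has efficiently verifiable certificates, unless $\mathrm{NP}=\mathrm{coNP}$ (Theorem 2).

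The explanation is geometric. The tolerance is the reciprocal of the largest $\ell_1$-norm on a certain polytope. Efficiency is a rare event, and conditioning on it makes this polytope a thin needle, whose tip linear programming can find.

Our model follows the tradition of Borgwardt [2]. The closest probabilistic work is that of Bürgisser, Cucker and Lotz [3] on the condition number of a random conic system. They found its exact distribution in the feasible case. In the infeasible case, which corresponds to efficiency, they obtained an upper bound on the tail, and Lemma 3(b) is an estimate of the same kind. Our limit law resembles Miles's exponential law for the inradius of a typical Poisson cell [12].

The first step of our algorithm is similar to the linear program used for the negative perceptron in [13]. The second is the familiar sign iteration for norm maximization [5]. Lemma 4(b) uses an idea from random hyperplane tessellations [14].

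Section 2 defines the model. Section 3 states the algorithm and the main theorem, which is proved in Sections 3.1–3.5. Section 3.6 treats percentage tolerances and the edge bound, and Section 3.7 treats the worst case. Section 4 contains examples.

## 2 Preliminaries and problem statement

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $X_I$ for the rows of $X$ indexed by $I$. Absolute values and signs are taken entrywise, with $\operatorname{sgn}0=1$. A *Gaussian* vector or matrix has independent $N(0,1)$ entries.

Consider the problem
$$\max Cx\quad\text{subject to}\quad Ax\le b, \tag{1}$$
where $C\in\mathbb R^{s\times n}$ and $A\in\mathbb R^{m\times n}$. A feasible $x^*$ is *efficient* if no feasible $x$ satisfies $Cx\gneqq Cx^*$.

Given $G\ge0$, a number $\delta\ge0$ is *admissible* if $x^*$ is efficient for every $C'$ with $|C'-C|\le\delta G$. The supremum of the admissible numbers is $\delta^{\sup}$. It is *attained* if it is admissible itself. Except in Corollary 1(a), all entries of $G$ equal one. This is the *additive* tolerance.

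Let $x^*$ be a non-degenerate efficient vertex, and let $A^1$ be the $n\times n$ matrix of its active constraints. Put $N=n+s$ and
$$M=\begin{pmatrix}A^1\\-C\end{pmatrix},\qquad e=\begin{pmatrix}0\\ \mathbf 1\end{pmatrix},\qquad P=\{x;\ Mx\le e\}.$$
Let $S$ denote the set of the last $s$ row indices.

**The model.** Let $A,b,C$ be independent and Gaussian, with any $m\ge n$. Fix a basis, and condition on its basic solution being feasible and efficient. We call the result the *typical efficient vertex*. By symmetry among bases, the probability that it has a given property equals
$$\frac{\mathbb E\,\#\{\text{efficient vertices with the property}\}}{\mathbb E\,\#\{\text{efficient vertices}\}}.$$

Given the basic data and $C$, each non-basic constraint holds with probability $1/2$. Hence $M$ is a Gaussian matrix conditioned on efficiency.

Almost surely, any $n$ rows of $M$ are linearly independent. By Gordan's theorem, efficiency is then equivalent to boundedness of $P$. By Wendel's theorem [17], this event has probability
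$$p_{\rm eff}=2^{1-N}\sum_{i<s}\binom{N-1}{i}.$$
Throughout the probabilistic analysis we assume
$$s\to\infty,\qquad s\le(1-\eta)n\quad\text{for a fixed }\eta>0. \tag{2}$$
Comparison with a geometric series gives
$$p_{\rm eff}\sim2^{1-N}\binom Ns\frac{sn}{N(n-s)}. \tag{3}$$

Almost surely, each non-zero vertex of $P$ has exactly $n$ tight rows. No two non-zero vertices are opposite, since $A^1$ is non-singular. By rotation invariance, the non-zero vertices therefore have distinct $\ell_1$-norms and no zero coordinates. We denote by $\bar x$ the unique maximizer of $\|x\|_1$ on $P$.

**Conventions.** A statement holds *typically* if, for every $\beta>0$, it holds with probability at least $1-\beta$ for all large $n$. Its constants, including those hidden in $\lesssim$ and $O(\cdot)$, may depend on $\beta$ and $\eta$ only.

For a bounded set $Z$, let $w(Z)=\mathbb E\sup_{u\in Z}|\gamma^Tu|$ with $\gamma$ Gaussian, and let $\operatorname{rad}Z=\sup_{u\in Z}\|u\|$. Then $\operatorname{rad}Z\lesssim w(Z)$. Chevet's inequality [16] states that a Gaussian matrix $\Gamma$ with $\ell$ rows satisfies
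$$\mathbb E\sup_{u\in Z}\|\Gamma u\|\lesssim w(Z)+\sqrt\ell\,\operatorname{rad}Z. \tag{4}$$
The same bound holds for $\sqrt n$ times a uniformly random orthogonal projection of rank $\ell$ in $\mathbb R^{n-1}$ [16, Section 7.7].

## 3 Main results

We begin with a deterministic reformulation.

**Lemma 1.** *We have $\delta^{\sup}=1/\sup_{x\in P}\|x\|_1$. If $P$ is bounded, then $\delta^{\sup}$ is attained if and only if every maximizer satisfies $Cx=-\mathbf 1$.*

*Proof.* By [9, Lemma 1], a number $\delta>0$ is inadmissible exactly when the system
$$A^1x\le0,\qquad Cx+\delta G|x|\gneqq0 \tag{5}$$
has a solution. Here $G|x|=\|x\|_1\mathbf 1$. After scaling, solvability means that some $x\in P$ has $\|x\|_1=1/\delta$ and $Cx\ne-\mathbf 1$. If $P$ contains a point of norm greater than $1/\delta$, shrinking that point gives such an $x$. Both claims follow. □

Let $\mathrm{LP}(q)$ denote a maximizer of $q^Tx$ on $P$. Put $L=\lceil20\log\log s\rceil$ and $\sigma=\sqrt n/s$.

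**Algorithm.**

1. Compute $x^0=\mathrm{LP}(-M^T\mathbf 1)$.
2. For $l=1,\dots,L$, compute $x^{l}=\mathrm{LP}(\operatorname{sgn}x^{l-1})$.
3. Compute $\mathrm{LP}(\operatorname{sgn}x^L+\sigma\gamma)$ for $L$ independent Gaussian vectors $\gamma$.
4. Let $\hat x$ be a computed point of largest $\ell_1$-norm. Return $1/\|\hat x\|_1$, and report "attained" if and only if $C\hat x=-\mathbf 1$.

**Theorem 1.** *Under (2), the additive supremal tolerance of the typical efficient vertex has the following properties.*

*(i) With probability tending to one, the algorithm returns exactly $\delta^{\sup}$ and decides attainment correctly.*

*(ii) For every $v\ge0$,*
$$\Pr\Big(\tfrac2\pi(n-s)\sqrt n\;\delta^{\sup}>v\Big)\to\exp(-v).$$
*Moreover, typically $1/\|x^0\|_1=(1+O(s^{-0.3}))\,\delta^{\sup}$.*

*(iii) The probability that $\delta^{\sup}$ is attained is $\exp(-s^2/n)+o(1)$.*

The returned value is always an upper bound on $\delta^{\sup}$. The algorithm does not certify equality on a given instance.

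### 3.1 Critical matrices

The conditioning event is exponentially rare, so we parametrize it from its boundary.

Call $X\in\mathbb R^{N\times n}$ *critical* if its row indices split into sets $I,J$, with $|I|=n$, such that:

- $X_I$ has rank $n-1$ and a positive unit left null vector $y$;
- $X_I$ has a unit right null vector $d$ with $\mu:=-X_Jd>0$.

We extend $y$ and $\mu$ by zeros to $\mathbb R^N$. The cone $\{x;\ Xx\le0\}$ is the ray spanned by $d$, so $X$ determines $I,y,d$. The critical matrices form a smooth hypersurface with unit normal $yd^T$.

Define a probability distribution $\nu$ on this hypersurface by
$$X_I=UDV^T,\qquad X_i=(-\mu_id+Vg_i)^T\quad(i\in J).$$
The ingredients are as follows, and are otherwise independent:

- $J$ is a uniform $s$-subset of the rows;
- $d$ is a uniform unit vector, and $y$ is a uniform positive unit vector in $\mathbb R^I$;
- the columns of $U$ and $V$ are uniform orthonormal bases of $y^\perp$ and $d^\perp$;
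- $D$ is diagonal and lists the singular values of an $(n+1)\times(n-1)$ Gaussian matrix in increasing order;
- the $\mu_i$ are absolute values of standard Gaussians, and the $g_i\in\mathbb R^{n-1}$ are Gaussian.

**Lemma 2.** *The surface measure on critical matrices, weighted by the Gaussian density, equals $\kappa\nu$, where*
$$\kappa/p_{\rm eff}\sim N(n-s)/(s\sqrt n).$$

*Proof.* Consider first the singular $n\times n$ matrices. The distance of a matrix to this set is its least singular value. A Gaussian matrix has uniform singular vectors, independent of its singular values $a_i$. The latter have density proportional to
$$\prod_{i<j}|a_i^2-a_j^2|\,\exp\Big(-\sum a_i^2/2\Big).$$
Setting the least value to zero leaves an extra factor $\prod a_i^2$. This gives the law of $D$.

Let $c_n$ be the total weighted measure of the singular matrices. Almost every square matrix is obtained in a unique way by adding a number $t$ to the $(1,1)$ entry of a singular matrix. The Jacobian is $|y_1d_1|$, so the density of $t$ at zero is $c_n(\mathbb E|d_1|)^2$.

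On the other hand, condition on the last $n-1$ rows. Then $t$ is a standard Gaussian divided by $d_1$, so the same density equals $\mathbb E|d_1|/\sqrt{2\pi}$. Hence $c_n\sim\sqrt n/2$.

The choice of $J$ and the sign conditions on $y$ and $\mu$ give $\kappa=\binom Ns2^{1-n}2^{1-s}c_n$. Now use (3). □

Write $\bar\mu=\sum\mu_i$. Under $\nu$, the law of large numbers gives, in probability,
$$\|d\|_1\sim\mathbf 1^Ty\sim\sqrt{\frac{2n}\pi},\quad e^Ty\sim\frac sN\sqrt{\frac{2n}\pi},\quad \bar\mu\sim s\sqrt{\frac2\pi},\quad e^T\mu=\frac sN\bar\mu+o(s). \tag{6}$$

We say that $(X,q,t)$ *represents* $M$ if $X$ is critical, the numbers $t$, $q^Td$ and $e^Ty$ are positive, and
$$M=X+t\,eq^T/(q^Td).$$
In that case
$$Q:=tP=\{x;\ Xx\le t\,\varepsilon(x)\,e\},\qquad \varepsilon(x):=1-q^Tx/q^Td. \tag{7}$$
Multiplying the inequalities by $y^T$ shows that $\varepsilon\ge0$ on $Q$, with equality only at $d$. Thus $d/t$ is the unique maximizer of $q^Tx$ on $P$. Its non-tight rows are exactly those in $J$.

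**Lemma 3.** *Put $\lambda=\frac2\pi s(n-s)$.*

*(a) One can couple $M$ with independent $X\sim\nu$ and $\Theta\sim\mathrm{Exp}(1)$ so that, with probability tending to one, $(X,-X^T\mathbf 1,t)$ represents $M$, where $t=\bar\mu\Theta/\lambda$, and $x^0=d/t$.*

*(b) Almost surely, $M$ also has a representation $(X,\operatorname{sgn}d,t)$ with $\bar x=d/t$. Every statement that holds typically under $\nu$ holds typically for this $X$.*

*In both representations, typically $t\lesssim1/n$.*

*Proof.* (a) Put $f=-X^T\mathbf 1$, so that $f^Td=\bar\mu$. For critical $X$ with $e^Ty>0$ and for $0<\theta<1/s$, consider
$$M=X+\theta ef^T=(\mathrm{Id}-\theta e\mathbf 1^T)X.$$
This is a representation with $t=\theta\bar\mu$, and $-M^T\mathbf 1=(1-\theta s)f$. So $x^0=d/t$ is the unique optimum in Step 1.

If $Mx\le0$, then $x^0+x$ is also optimal, so $x=0$. Hence $P$ is bounded. The matrix $M$ determines $d$, $t$ and $\bar\mu=ts-\mathbf 1^TMd$. Hence the map $(X,\theta)\mapsto M$ is injective.

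Its differential is
$$(\mathrm{Id}-\theta e\mathbf 1^T)\Big(\mathrm dX+\frac{ef^T}{1-\theta s}\,\mathrm d\theta\Big),$$
so its Jacobian is $(1-\theta s)^{n-1}(e^Ty)\bar\mu$. The law of $M$ therefore pulls back to a measure of mass at most one, whose density with respect to $\nu\otimes\mathrm d\theta$ is
$$\frac{\kappa}{p_{\rm eff}}(e^Ty)\bar\mu\,(1-\theta s)^{n-1}\exp\Big(\theta\,e^TXX^T\mathbf 1-\tfrac12\theta^2s\|f\|^2\Big). \tag{8}$$

We evaluate (8) at $\theta=v/\lambda$ for fixed $v>0$. By Lemma 2 and (6), we have $\kappa(e^Ty)\bar\mu/p_{\rm eff}\sim\lambda$. The operator norm of $X$ is typically $O(\sqrt n)$, so $\theta^2s\|f\|^2\lesssim1/s$.

Next, $XX^T=\mu\mu^T+YY^T$ with $Y=XV$. The block $Y_IY_I^T$ is a Wishart matrix on $y^\perp$ with $n+1$ degrees of freedom, and $Y_J$ is an independent Gaussian matrix. Given $J$ and $y$, the variable $e^TYY^T\mathbf 1$ thus has mean $n\big(s-(e^Ty)(\mathbf 1^Ty)\big)+O(s)$ and variance $O(n^2s)$. By (6),
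$$e^TXX^T\mathbf 1=ns-\frac2\pi\,\frac{s(n^2-s^2)}N+o(ns)=ns-\lambda+o(ns)$$
in probability. Finally, $(1-\theta s)^{n-1}=\exp(-\theta sn+o(1))$.

In the variable $v=\lambda\theta$, the density therefore tends to $\exp(-v)$ in $\nu$-probability. By dominated convergence, its shortfall below $\exp(-v)$ tends to zero in $L^1$. Its mass is at most one, so its excess does too. This is convergence in total variation, which gives the coupling.

We also obtain
$$\delta^{\sup}\le\frac1{\|x^0\|_1}=\frac{\bar\mu\,\Theta}{\lambda\|d\|_1}\sim\frac{\pi\,\Theta}{2(n-s)\sqrt n}. \tag{9}$$

(b) Put $z=\operatorname{sgn}\bar x$, $\delta=\delta^{\sup}$ and $X=M-\delta ez^T$. The non-degenerate vertex $\bar x$ is the unique maximizer of $z^Tx$ on $P$. Hence $z=M^Ty'$, where $y'$ is positive on the set $I$ of tight rows and zero elsewhere, and $e^Ty'=1/\delta$.

It follows that $X^Ty'=0$ and $X\bar x=M\bar x-e$. As $M_I$ is non-singular, $X$ is critical. This gives the representation, with $t=\delta\|d\|_1$.

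The map $(X,\delta)\mapsto X+\delta e(\operatorname{sgn}d)^T$ has Jacobian $(e^Ty)\|d\|_1$. It increases the Gaussian density by a factor of at most $\exp(\delta\sqrt{sn}\,\|X\|_{\rm op})$. By the area formula and Lemma 2, every set $\mathcal E$ of critical matrices satisfies
$$\Pr\big(X\in\mathcal E,\ \delta\le Rn^{-3/2}\big)\lesssim R\;\mathbb E_\nu\Big[1_{\mathcal E}\,\frac{\sqrt n\,e^Ty}{s}\exp\Big(\frac{R\|X\|_{\rm op}}{\sqrt n}\Big)\Big]\le C_R\,\nu(\mathcal E)^{1/2}.$$
The last step is Cauchy–Schwarz: $\sqrt n\,e^Ty/s$ has bounded fourth moment, and $\|X\|_{\rm op}/\sqrt n$ has bounded exponential moments. By (9), typically $\delta\lesssim n^{-3/2}$. This proves (b) and the bound on $t$. □

We call these the *first* and the *second* representation.

### 3.2 The polytope is a needle

Let $h_i$, $i\in I$, be the columns of $D^{-1}U^T$, and put
$$T=\operatorname{conv}\{\pm h_i/(n^{3/2}y_i);\ i\in I\}\subset\mathbb R^{n-1}.$$
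Number $I$ so that $y_1\le y_2\le\cdots$. From now on, $k$ and $k'$ range over the powers of two not exceeding $s^{0.7}$.

Let $F_k$ be spanned by $h_1,\dots,h_k$ and the first $k$ coordinate vectors. Let $T_k$ be the orthogonal projection of $T$ onto $F_k^\perp$. For a constant $K$ chosen below, put
$$E_k=\{u\in k^{2.9}T;\ \|u\|\le Kk\}.$$
All these sets depend only on $(J,y,U,D)$.

**Lemma 4.** *For a suitable $K$, the following hold typically under $\nu$, simultaneously for all $k$.*

*(a) $w(T)\lesssim1$, $\ w(T_k)\lesssim k^{-1.4}$ and $w(E_k)\lesssim k^{1.5}$.*

*(b) If $u\in k^{2.9}T$ and $g_i^Tu\le2s\mu_i$ for all $i\in J\setminus S$, then $u\in E_k$.*

*(c) $\sum_{i\in J}|g_i^Tu|\lesssim s^{1.7}$ for all $u\in E_k$.*

*Proof.* Uniform order statistics are normalized partial sums of exponential variables. By the strong law of large numbers, typically $y_i\gtrsim i\,n^{-3/2}$ for all $i$. Typically $|J\setminus S|\ge s/3$, and in the same way the $i$th smallest $\mu$-value on $J\setminus S$ is $O(i/s)$ for all $i\le s/6$.

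(a) Let $\Pi_k$ set the first $k$ coordinates to zero. Projections do not increase width, so
$$w(T_k)\lesssim\mathbb E_\gamma\max_{i>k}\frac{|(UD^{-1}\Pi_k\gamma)_i|}{i}. \tag{10}$$
Delete $k$ columns from the Gaussian matrix defining $D$. Interlacing and the formula for the mean of an inverse Wishart matrix give
$$\mathbb E\|D^{-1}\Pi_k\gamma\|^2\le(n-1-k)/(k+1).$$

Given everything except $U$, the vector in (10) is uniform on a sphere in $y^\perp$. The $L^{20}$-norm of each coordinate is $O(n^{-1/2})$ times the radius. So the right side of (10) has expectation
$$\lesssim(k+1)^{-1/2}\Big(\sum_{i>k}i^{-20}\Big)^{1/20}\lesssim(k+1)^{-1.45}.$$
Markov's inequality, summed over powers of two, bounds all the $w(T_k)$. The same computation with $k=0$ bounds $w(T)$. Finally,
$$w(E_k)\le Kk\sqrt{2k}+k^{2.9}w(T_k)\lesssim k^{1.5}.$$

(b) Let $\Omega$ be the set of unit vectors $u$ with $Kku\in k^{2.9}T$. If $K$ is large, then
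$$w(\Omega)\le\sqrt{2k}+k^{1.9}w(T_k)/K\le3\sqrt k.$$
Take the $\ell=K_0k$ indices in $J\setminus S$ with the smallest $\mu_i$. Their vectors $g_i$ are independent of $\Omega$. Symmetrization and contraction [11] give
$$\mathbb E\inf_{u\in\Omega}\frac1\ell\sum_i\max(g_i^Tu,0)\ge\frac1{\sqrt{2\pi}}-\frac{2w(\Omega)}{\sqrt\ell}.$$
The infimum is an $\ell^{-1/2}$-Lipschitz function of the $g_i$. For large $K_0$, Gaussian concentration shows that it is at least $1/4$, except with probability $\exp(-cK_0k)$. The sum of these probabilities over $k$ can be made arbitrarily small.

Hence every $u\in k^{2.9}T$ of norm $Kk$ has $g_i^Tu\ge Kk/4$ for one of the chosen indices. For these indices $2s\mu_i\lesssim K_0k$. If $K$ is large compared with $K_0$, such a $u$ violates an inequality in (b). The set described in (b) is convex and contains $0$, so it lies in $E_k$.

(c) The sets $E_k$ are nested. Apply (4) to the largest one and use Cauchy–Schwarz. The expected supremum is $\lesssim\sqrt s\,(k^{1.5}+\sqrt s\,k)\lesssim s^{1.7}$. □

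We write each point of $Q$ in the form
$$x=\alpha d+Vu/s.$$

**Lemma 5.** *In either representation, typically, there is a constant $K_1\ge1$ such that every $x\in Q$ satisfies:*

*(a) $u\in K_1\varepsilon(x)s^2\,T$;*

*(b) $u\in E_k$ whenever $k^{2.9}\ge K_1\varepsilon(x)s^2$, and this always includes the largest $k$, so $\|u\|\lesssim s^{0.7}$;*

*(c) $-O(s^{-0.3})\le\alpha\le1-\varepsilon(x)+O(s^{-0.3})$.*

*In the second representation, moreover, $\alpha=1-\varepsilon(x)+O(s^{-0.3})$.*

*Proof.* Write $\varepsilon=\varepsilon(x)$. We first check that $\varepsilon\le2$. In the first representation, summing the rows of (7) gives $(\varepsilon-1)\bar\mu\le t\varepsilon s$, and $ts=o(\bar\mu)$. In the second, $|q^Tx|\le\|x\|_1\le\|d\|_1=q^Td$.

The rows of (7) in $I$ read $UDu/s=t\varepsilon e_I-\xi$ with $\xi\ge0$. They imply $y^T\xi=t\varepsilon\,e^Ty$. Hence
$$u/s=\sum_{i\in I}(t\varepsilon e_i-\xi_i)h_i\in2n^{3/2}t\varepsilon\,(e^Ty)\,T.$$
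Since $t\lesssim1/n$ and $e^Ty\lesssim s/\sqrt n$, this proves (a).

The rows in $J$ read
$$g_i^Tu/s\le\alpha\mu_i+t\varepsilon e_i. \tag{11}$$
Assume for now that $\alpha\le2$. Then Lemma 4(b) gives (b). The largest $k$ qualifies because it has $k^{2.9}\gtrsim s^{2.03}$. Summing (11) and using Lemma 4(c) gives the lower bound in (c).

In the first representation,
$$(1-\varepsilon)\bar\mu=-\mathbf 1^TXx\ge\alpha\bar\mu-\frac1s\sum_{i\in J}g_i^Tu-2ts\ge\alpha\bar\mu-O(s^{0.7}).$$
In the second,
$$|1-\varepsilon-\alpha|=\frac{|q^TVu|}{s\|d\|_1}\lesssim s^{-0.3}.$$

This proves the claims for points with $\alpha\le2$. In particular, no point of $Q$ has $\alpha=2$. As $Q$ is convex and contains $d$, no point has $\alpha>2$. □

### 3.3 The limit law

*Proof of Theorem 1(ii).* Use the first representation. By Lemma 5, every $x\in Q$ satisfies
$$\|x-\alpha d\|_1\lesssim s^{-0.3}\|d\|_1,\qquad|\alpha|\le1+O(s^{-0.3}).$$
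Hence $\|\bar x\|_1\le(1+O(s^{-0.3}))\|x^0\|_1$. Together with the asymptotic formula in (9), this proves (ii). □

The point $t\bar x$ has $\ell_1$-norm at least $\|d\|_1$. By Lemma 5(c), it therefore has $\alpha=1+O(s^{-0.3})$ and $\varepsilon=O(s^{-0.3})$. So $\|\bar x-x^0\|_1\lesssim s^{-0.3}\|\bar x\|_1$. Thus, typically,
$$\begin{aligned}\varepsilon(t\bar x)&\le s^{-1/4},\ \ \alpha\ge\tfrac12&&\text{in the first representation},\\ \varepsilon(tx^0)&\le s^{-1/4},\ \ \alpha\ge\tfrac12&&\text{in the second representation.}\end{aligned} \tag{12}$$

### 3.4 When the maximal tolerance exists

*Proof of Theorem 1(iii).* Let $J^0$ and $\bar J$ be the sets of non-tight rows at $x^0$ and $\bar x$. By Lemma 1, $\delta^{\sup}$ is attained if and only if $\bar J\cap S=\emptyset$.

Passing to a subsequence, assume $s^2/n\to\omega\in[0,\infty]$. Then
$$\nu(J\cap S=\emptyset)=\prod_{i=0}^{s-1}\Big(1-\frac s{N-i}\Big)\to\exp(-\omega). \tag{13}$$
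If $\omega=\infty$, Lemma 3(b) finishes the proof.

Let $\omega<\infty$, and take the largest $k\le s^{0.65}$. Under $\nu$, the set $J\cap S$ has bounded expected size. The $g_i$ are independent of $E_k$, and typically $w(E_k)\lesssim s^{0.975}=o(s)$. Hence, typically,
$$g_i^Tu<s\mu_i/2\qquad\text{for all }i\in J\cap S,\ u\in E_k.$$

By Lemma 5(b), a point with $\varepsilon\le s^{-1/4}$ has $u\in E_k$, because $k^{2.9}\gg s^{1.75}$. If also $\alpha\ge1/2$, then (11) is strict for every $i\in J\cap S$.

Apply this to both lines of (12). The first gives $J^0\cap S\subseteq\bar J$, and the second gives $\bar J\cap S\subseteq J^0$. So $\bar J\cap S=J^0\cap S$ with probability tending to one. Lemma 3(a) and (13) complete the proof. □

### 3.5 Exactness of the algorithm

We need to control the coordinates whose sign can change near the tip of the needle. Put
$$W_j(Z)=\sup_{u\in Z}|(Vu)_j|,\qquad\Phi_k=\{j;\ W_j(E_k)\ge s|d_j|/2\}.$$
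Let $B_k$ be the unit ball of $F_k$.

**Lemma 6.** *The following hold typically under $\nu$, simultaneously for all $k,k'$.*

*(a) $\sum_{j\in\Phi_k}|(Vu)_j|\lesssim\sigma k^{2.7}$ for all $u\in E_k$.*

*(b) $\sum_{j\in\Phi_k}W_j(T_{k'})\lesssim\sigma k^2/k'$ and $\sum_{j\in\Phi_k}W_j(B_{k'})\lesssim\sigma k^2k'$.*

*(c) $\sup_{\tau\in T}|(\operatorname{sgn}d)^TV\tau|\lesssim1$.*

*Proof.* Fix $(J,y,U,D)$ satisfying Lemma 4(a). Given $d$, each row of $V$ is a rotation invariant vector of length at most one. Comparison with a Gaussian vector and the equivalence of moments of Gaussian suprema [11] give
$$\mathbb E[W_j(Z)^6\mid d]^{1/6}\lesssim w(Z)/\sqrt n. \tag{14}$$
The same comparison proves (c), since $V^T\operatorname{sgn}d$ is rotation invariant and has length at most $\sqrt n$.

The variables $a_j=s\sqrt n\,|d_j|$ have densities $O(1/s)$.

(a) The set $\Lambda=\{j;\ a_j\le k^{1.6}\}$ depends only on $d$ and has expected size $O(nk^{1.6}/s)$. By the projection form of (4) and Cauchy–Schwarz,
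$$\mathbb E\sup_{u\in E_k}\sum_{j\in\Lambda}|(Vu)_j|\lesssim\mathbb E\,\frac{k^{1.5}|\Lambda|^{1/2}+k|\Lambda|}{\sqrt n}\lesssim\sigma k^{2.6}.$$
For $j\in\Phi_k\setminus\Lambda$, the quantity $W_j=W_j(E_k)$ is at most $W_j(2\sqrt n\,W_j/a_j)^5$. By (14), these indices contribute in expectation
$$\lesssim n\cdot\frac{k^9}{\sqrt n}\cdot\frac1s\int_{k^{1.6}}^\infty a^{-5}\,\mathrm da\lesssim\sigma k^{2.6}.$$
Apply Markov's inequality and sum over $k$.

(b) By (14) and Cauchy–Schwarz,
$$\mathbb E[W_j(Z)1_{j\in\Phi_k}\mid d]\lesssim\frac{w(Z)}{\sqrt n}\min\{1,(k^{1.5}/a_j)^3\}.$$
Hence $\mathbb E\sum_{j\in\Phi_k}W_j(Z)\lesssim\sigma k^{1.5}w(Z)$. Take $Z=T_{k'}$ and $Z=B_{k'}$, apply Markov's inequality, and sum over $k$ and $k'$. □

*Proof of Theorem 1(i).* Use the second representation and put $z=\operatorname{sgn}d$. Rescale all points by $t$, so that they lie in $Q$ and $\bar x$ becomes $d$. We work on an event of probability at least $1-\beta$ on which (12) and Lemmas 4–6 hold, and $\|d\|_1\ge\frac34\sqrt n$.

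*The sign iteration.* Suppose $\varepsilon(x)\le r/s^2$, where $1\le r\le s^{1.75}$. Let $k$ be least with $k^{2.9}\ge K_1r$. By Lemma 5, every point of $Q$ with $\varepsilon\le r/s^2$ has $u\in E_k$ and $1/2\le\alpha\le2$.

Let $z'=\operatorname{sgn}x$ and $\Delta=\{j;\ z'_j\ne z_j\}$. For $j\in\Delta$ we have $|(Vu)_j|\ge s|d_j|/2$. Hence, by Lemma 6(a),
$$\Delta\subseteq\Phi_k,\qquad\sum_{j\in\Delta}|d_j|\lesssim\sigma k^{2.7}/s. \tag{15}$$

Let $x'=\alpha'd+Vu'/s\in Q$ satisfy $\varepsilon(x')\le r/s^2$ and $z'^Tx'\ge z'^Td$. Then
$$\varepsilon(x')\|d\|_1=z^T(d-x')\le(z'-z)^T(x'-d)\le2\sum_{j\in\Delta}\Big(|d_j|+\frac{|(Vu')_j|}s\Big)\lesssim\frac{\sqrt n\,k^{2.7}}{s^2}.$$
So $s^2\varepsilon(x')\lesssim r^{27/29}$. Thus $s^2\varepsilon(x')\le r^{0.95}$ whenever $r\ge r_0$, for a constant $r_0\ge10$.

Every point of the segment from $d$ to $\mathrm{LP}(z')$ satisfies $z'^Tx'\ge z'^Td$. None of them can therefore have $s^2\varepsilon=r$. Since $\varepsilon(d)=0$, we conclude that, for $r_0\le r\le s^{1.75}$,
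$$s^2\varepsilon(x)\le r\quad\Longrightarrow\quad s^2\varepsilon(\mathrm{LP}(\operatorname{sgn}x))\le r^{0.95}.$$
By (12), the iteration starts with $r=s^{1.75}$. As $0.95^L\le1/\log s$, it ends with $s^2\varepsilon(x^L)\le r_0$.

*The random step.* Now (15) holds for $z'=\operatorname{sgn}x^L$ with a bounded $k$. Put $a=V^T(z'-z)/\sigma$. By Lemma 6(b), the projection of $a$ onto $F_{k'}$ has norm $O(k')$, and $|a^T\tau|\lesssim1/k'$ on $T_{k'}$.

We claim that a Gaussian vector $\gamma$ satisfies
$$|\gamma^Td|\le1,\qquad\sup_{\tau\in T}|(a+V^T\gamma)^T\tau|\le\frac1{2K_1} \tag{16}$$
with probability at least a constant $c>0$. Fix a large constant $k'$, and split $\tau$ along $F_{k'}^\perp$ and $F_{k'}$.

- Since $w(T_{k'})\lesssim k'^{-1.4}$, the first part contributes at most $1/(4K_1)$, uniformly in $\tau$, with probability at least $1/2$.
- The space $F_{k'}$ has bounded dimension, the projection of $a$ onto it is bounded, and $\operatorname{rad}T\lesssim1$. So the second part contributes at most $1/(4K_1)$ with probability bounded away from zero.

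These two events and $\{|\gamma^Td|\le1\}$ depend on orthogonal components of $\gamma$. They are independent, and the claim follows.

Assume (16). Put $\tilde z=z'+\sigma\gamma$ and $\rho=\tilde z^Td/\|d\|_1$. By (15), $\rho=1+O(1/s)$. The vector $\tilde z-\rho z$ is orthogonal to $d$, and
$$V^T(\tilde z-\rho z)=\sigma(a+V^T\gamma)+(1-\rho)V^Tz.$$
By Lemmas 5(a) and 6(c), every $x\in Q\setminus\{d\}$ satisfies
$$\tilde z^T(x-d)=-\rho\,\varepsilon(x)\|d\|_1+\frac{(\tilde z-\rho z)^TVu}{s}\le\varepsilon(x)\Big(-\rho\|d\|_1+\frac{\sqrt n}2+O(1)\Big)<0.$$

So each program in Step 3 returns $\bar x$ with probability at least $c$. The algorithm misses $\bar x$ with probability at most $\beta+(1-c)^L$. Since $L\to\infty$ and $\beta$ is arbitrary, Lemma 1 gives (i). □

### 3.6 Percentage tolerances and tolerances on edges

The needle shape also determines the percentage tolerance asymptotically. It shows as well that the edge bound of [9] is far from tight in this model.

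**Corollary 1.** *Under (2), the typical efficient vertex has the following properties.*

*(a) The supremal tolerance for $G=|C|$, divided by the additive one, tends to $\sqrt{\pi/2}$ in probability.*

*(b) For the additive tolerance, the edge bound of [9, Theorem 3] is typically $\gtrsim s^{0.3}\delta^{\sup}$.*

*Proof.* Use the first representation.

(a) Every non-zero direction of the tangent cone can be scaled to a point of $P$ with a tight objective row. So, by (5), the percentage tolerance lies between
$$1\big/\max_{x\in P}\max_i|C_i||x|\qquad\text{and}\qquad1\big/\min_i|C_i||x^0|.$$
The rows of $-C$ differ from the corresponding rows of $X$ by $o(1)$ in norm. Uniformly in $i$, we have $\mu_i=o(\sqrt n)$, and the rows $Y_i$ of $XV$ have norm $(1+o(1))\sqrt n$.

The vectors $d$ and $VY_i^T/\|Y_i\|$ form a uniform orthonormal pair. Concentration and a union bound give $|C_i||d|=(2/\pi+o(1))\sqrt n$ for all $i$. By Lemma 5, both displayed bounds are asymptotic to $\pi t/(2\sqrt n)$. The additive tolerance is asymptotic to $t\sqrt{\pi/(2n)}$.

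(b) The bound given by an edge is $1/\|x\|_1$, where $x$ is the last point of $P$ on that edge. At $tx$, all rows (11) with $i\in J\setminus S$ are tight, with at most one exception. Summing the tight ones and using Lemma 4(c) gives $|\alpha|\lesssim s^{-0.3}$. Hence $\|x\|_1\lesssim s^{-0.3}\|x^0\|_1$. □

### 3.7 Worst-case complexity

The difficulty behind Lemma 1 is that of norm maximization [1]. Attainment depends on where the maximum lies, which leads to the class $\mathrm P^{\mathrm{NP}}$.

**Theorem 2.** *Deciding whether the additive supremal tolerance of a non-degenerate efficient vertex is attained is $\mathrm P^{\mathrm{NP}}$-complete, even when $s\le n/2$. Computing the tolerance is NP-hard on the same instances.*

*Proof.* If $P$ is unbounded, then $\delta^{\sup}=0$ is attained. Otherwise $\max_P\|x\|_1$ is a rational number of polynomial size. Binary search with an NP oracle finds it. One more query asks for a maximizing vertex with $Cx\ne-\mathbf 1$. This proves membership.

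For hardness, take a Boolean circuit satisfied by the zero input. Deciding the last bit of its lexicographically largest satisfying input is $\mathrm P^{\mathrm{NP}}$-complete [10].

Encode negation by $1-a$. For a gate $c=a\wedge b$, use the standard penalty $ab-2(a+b)c+3c$. It vanishes when $c=ab$ and is at least one otherwise. From the binary value of the input, subtract a large multiple of these penalties and of one minus the output. The result is a quadratic function of $r$ binary variables with a unique maximizer. Number the variables so that the bit in question is the $r$th.

In variables $\zeta_i\in\{\pm1\}$, with $\zeta_0=1$, this function is a constant plus $\sum_{i<j}c_{ij}\zeta_i\zeta_j$. It therefore differs by a constant from
$$\Psi(\zeta)=|\zeta_r|+\sum_{i<j}|c_{ij}|\,|\zeta_i+\operatorname{sgn}(c_{ij})\zeta_j|.$$
Substitute $\zeta_0=p_0$, $\zeta_r=2p_r-p_0$, and $\zeta_i=p_i-p_i'$ for $0<i<r$. For non-negative variables and $R=4+3\sum|c_{ij}|$, write
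$$\Psi+R\Big(p_0+\sum_{0<i<r}(p_i+p_i')\Big)=\|H(p,p')\|_1.$$
Here $H$ has one row for each term of $\Psi$ and one for each variable in the bracket. It has full column rank.

Add zero rows until $H$ has $n\ge2(r+1)$ rows. Complete it by unit columns to a non-singular matrix $\tilde H$, with new variables $p''$. Require all variables to be non-negative, and impose the $s=r+1$ inequalities
$$p_0+\mathbf 1^Tp''\le1,\qquad p_i+p_i'\le1\quad(0<i<r),\qquad p_r\le1.$$
Let $B$ be their coefficient matrix. Put $A=-\tilde H^{-1}$, $b=0$ and $C=-B\tilde H^{-1}$. Then $P$ is the image under $\tilde H$ of this product of simplices. It is bounded, so the origin is a non-degenerate efficient vertex of (1).

By the choice of $R$, a vertex of largest norm has $p_0=1$ and $p_i+p_i'=1$ for $0<i<r$. It thus corresponds to the unique maximizer $\zeta$. All $s$ objective rows are tight there exactly when $\zeta_r=1$. Lemma 1 proves hardness of attainment. The optimal value also reveals the largest satisfying input, which proves the last claim. □

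## 4 Examples

**Example 1.** The first example of [9] has
$$A^1=\begin{pmatrix}3&4\\3&1\end{pmatrix},\qquad C=\begin{pmatrix}2.5&2\\3.5&0.65\end{pmatrix}.$$
The non-zero vertices of $P$ are $\frac17(2,-6)$, $\frac1{241}(-80,60)$ and $\frac1{215}(-54,-40)$. Step 1 maximizes $-2.35x_2$ and finds the first of them, which is $\bar x$. Hence $\delta^{\sup}=7/8$. Since $C\bar x=(-1,31/70)^T$, the tolerance is not attained. Both conclusions agree with [9].

**Example 2.** Let $s=\lfloor\sqrt n\rfloor$ in the Gaussian model. The median additive tolerance is asymptotic to $\frac\pi2(\log2)\,n^{-3/2}$. The maximal tolerance exists with limiting probability $\exp(-1)$. The edge bound overestimates $\delta^{\sup}$ by a factor of order at least $n^{0.15}$.

## 5 Conclusion

In the Gaussian model under (2), a few linear programs find the exact additive supremal tolerance at almost every efficient vertex. The tolerance has an exponential limit law, and its attainment has a threshold at $s\approx\sqrt n$. Theorem 2 gives the worst-case complexity of the attainment question of [9] for additive tolerances at non-degenerate vertices.

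Two questions remain open. The first is whether the returned value can also be certified in polynomial time with high probability. The second concerns the choice of vertex. Our model counts all efficient vertices equally. A vertex selected by a prescribed weighted sum has a different distribution, which our proof does not cover.
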